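# Optimal Sampling Designs for High-Dimensional Streaming Time Series: A Sharp Threshold for Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor streams often arrive too fast to be analyzed in full, so a model is fitted to a sample of the stream. Xie, Bai and Ma (2023) proved that relaxed leverage score sampling (relaxed-LSS) is D-optimal among memoryless samplers for elliptical covariates of fixed dimension $p$. We compare it with the best subset chosen in hindsight and let $p$ grow with the stream length $n$. For a class of serially dependent linear processes, which need not be elliptical, relaxed-LSS attains the best determinant up to a factor $1+o(1)$ if and only if $p=o(n^{4/7})$. Beyond this threshold its loss in log-determinant has exact order $\min(p^{7/2}/n^2,\,p^2/n)$. For $p=O(n^{2/3})$, no sampler that decides immediately has a loss of smaller order. For larger $p$, Bernoulli sampling can beat relaxed-LSS, even on Gaussian streams. We also construct a sampler with delay $O(\log n)$ that attains the best determinant for $p$ up to $n^{2/3-\gamma}$, for any $\gamma>0$.

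**Keywords:** streaming data, sampling design, high-dimensional time series, D-optimality.

## 1. Introduction

Power grids and other sensor networks record many correlated series at high frequency. When a regression model cannot be updated at every time point, one must decide which observations to keep. Xie, Bai and Ma (2023) studied rules that keep observation $t$ with a probability $s(x_t)$ depending only on the current covariate. They fixed the sampling rate and a lower bound on $s$. For elliptical covariates, they showed that the determinant of the limiting information matrix is maximized by relaxed-LSS, which keeps a Bernoulli base sample and all points of high leverage.

That limit is taken with the dimension fixed, and serial dependence does not appear in it. A model with many sensors and several lags behaves differently.

**Example (an autoregressive sensor network).** Let the $p$ covariates be independent AR(1) series with unit variance and coefficient $\phi\ne0$. Their joint law is elliptical only in the Gaussian case. Observations $h$ steps apart have inner product close to $p\phi^h$, so their information overlaps. We shall see that keeping both costs about $\phi^{2h}p^2/n$ units of leverage, while leverage scores fluctuate on the scale $\sqrt p$. Heuristically, a fraction $p^{3/2}/n$ of the decisions of relaxed-LSS should therefore be reversed, for a gain of order $p^{7/2}/n^2$ in log-determinant. This gain reaches order one at $p\asymp n^{4/7}$.

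In fixed dimension, optimal sampling is described by the theory of bounded design measures (Wynn, 1982; Fedorov, 1989). Pronzato (2006) and Pronzato and Wang (2021) gave online algorithms converging to the optimal measure for general i.i.d. covariates. Glemser and Schwabe (2023) derived explicit designs for elliptical covariates. Xie et al. (2025) studied leverage-based block sampling for autoregressions of fixed order. For a given finite data set, Yang et al. (2026) showed that exact D-optimal selection is NP-hard and gave an offline algorithm with computable efficiency bounds. Kolossov, Montanari and Tandon (2023) analyzed the risk of data selection for independent high-dimensional observations. To our knowledge, it was not known in which dimensions leverage thresholding attains the maximal determinant on a dependent stream.

This paper answers that question and strengthens the theorem of Xie, Bai and Ma in three ways. The competitors include subsets chosen in hindsight. The dimension may grow, up to a sharp threshold that no immediate decision rule can pass. Ellipticity is not needed once the dimension grows. On the methodological side, we propose spaced-LSS, which passes the threshold by delaying its decisions briefly.

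Section 2 gives the assumptions and Section 3 the results. Section 4 discusses implementation, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Model Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for the identity matrix. Consider the centered linear system
$$y_t=B'x_t+e_t,\qquad t=1,\dots,n,$$
where $x_t\in\mathbb R^p$ is stationary with positive definite covariance $\Sigma$, and $e_t$ has covariance $\Omega$. A sample $I\subset\{1,\dots,n\}$ has information matrix $\Omega^{-1}\otimes\sum_{t\in I}x_tx_t'$. Put
$$z_t=\Sigma^{-1/2}x_t,\qquad \ell_t=\|z_t\|^2,\qquad M(I)=\sum_{t\in I}z_tz_t'.$$
Then $\ell_t$ is the leverage score, and D-optimality means maximizing $\det M(I)$.

We use one of two assumptions. The first is the covariate assumption of Xie, Bai and Ma.

**Assumption 1.** The process $(x_t)$ is ergodic, with an absolutely continuous elliptical marginal law.

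**Assumption 2.** We have $z_t=\sum_{j\ge0}\Psi_j\xi_{t-j}$, where the $p\times p_0$ matrices $\Psi_j$ satisfy
$$p_0\le C_0p,\qquad \|\Psi_j\|\le C_0a^j,\qquad \|\Psi_0\|_F^2\ge p/C_0$$
for constants $C_0$ and $a\in(0,1)$. The coordinates of all the $\xi_t$ are i.i.d. Their law is fixed and has mean zero, variance one and a bounded density. It is the image of $N(0,1)$ under a $C^2$ map with bounded first and second derivatives.

Assumption 2 allows Gaussian, uniform and many skewed innovation laws. It covers uniformly stable, well-conditioned vector autoregressions of fixed order driven by such innovations, with the lags stacked in $x_t$. We measure serial dependence by
$$\rho_h=p^{-1}E[z_0'z_h],\qquad S=\sum_{h\ge1}\rho_h^2.$$
Under Assumption 2, $|\rho_h|\le Ca^{|h|}$. In the Example, $\rho_h=\phi^{|h|}$.

## 3. Optimal Online Sampling

### 3.1. A Class of Online Samplers

Fix $0\le q_0<q<1$. Let $(U_t)$ be i.i.d. uniform on $(0,1)$ and independent of the stream. The base sample is $I_0=\{t\le n:U_t\le q_0\}$.

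**Definition 3.1.** A *sampler* is a random set $J$ with $I_0\subset J\subset\{1,\dots,n\}$. Its *regret* is
$$\mathcal R(J)=\max_{I\supset I_0,\ |I|=|J|}\ \log\frac{\det M(I)}{\det M(J)}.$$
Under Assumption 2, let $\mathcal F_t$ be generated by $(\xi_s)_{s\le t}$, all the $U_s$, and any further independent randomization. A sampler is *online* if $\{t\in J\}\in\mathcal F_t$ for every $t$.

Thus $\mathcal R(J)\to0$ says that $J$ attains the maximal determinant up to a factor $1+o(1)$. When $p\to\infty$, this is much stronger than the corresponding statement for the $p$th root of the determinant.

Xie, Bai and Ma consider the samplers $\{t:U_t\le s(x_t)\}$ with $q_0\le s\le1$ and $E[s(x_t)]=q$, and compare the matrices $\Gamma(s)=E[s(x_t)x_tx_t']$. Relaxed-LSS is
$$L=I_0\cup\{t\le n:\ell_t>r\},\qquad P(\ell_t>r)=\frac{q-q_0}{1-q_0}.$$
We denote its sampling function by $s^*$.

### 3.2. D-Optimality of Relaxed-LSS

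We begin with an elementary comparison with hindsight in the elliptical model.

**Theorem 3.2.** *Let Assumption 1 hold. If the model is fixed, then $\mathcal R(L)\to0$ almost surely. If instead $p=o(\sqrt n)$, $E\ell_t^2=O(p^2)$, and the maximal correlations between $x_0$ and $x_h$ have a uniformly bounded sum over $h\ge1$, then $\mathcal R(L)=O_P(p^2/n)$.*

The first statement contains the inequality $\det\Gamma(s)\le\det\Gamma(s^*)$ of Xie, Bai and Ma. Indeed, their samplers have size $|L|+o(n)$, and changing $o(n)$ indices changes $M/n$ by $o(1)$.

In high dimension, their inequality holds up to a factor tending to one without ellipticity.

**Theorem 3.3.** *Under Assumption 2 with $p\ge2$, every measurable $s$ with $q_0\le s\le1$ and $E[s(x_t)]=q$ satisfies*
$$\det\Gamma(s)\le\exp\{Cp^{-1/2}\log^2p\}\,\det\Gamma(s^*).$$
*Moreover, $\log\{\det\Gamma(s^*)/\det(q\Sigma)\}\asymp\sqrt p$ as $p\to\infty$.*

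The second statement gives the population advantage over Bernoulli sampling. Our main result determines what happens in a stream of length $n$. Put
$$\psi_n=\min\{p^{7/2}/n^2,\ p^2/n\}.$$

**Theorem 3.4 (sharp dimension threshold).** *Let Assumption 2 hold, with $p\to\infty$ and $p\le n^{1-\gamma}$ for some $\gamma>0$.*

*(a) If $p=o(n^{4/7})$, then $\mathcal R(L)\to0$ in probability.*

*Suppose in addition that $S\ge S_0$ for a constant $S_0>0$ and that $p\ge n^{1/2+\gamma}$. There are constants $c,C>0$ such that each of the following holds with probability tending to one.*

*(b) $c\psi_n\le\mathcal R(L)\le C\psi_n$.*

*(c) If $p=O(n^{2/3})$ and $J$ is any online sampler with $|J|=qn+o_P(p)$, then $\mathcal R(J)\ge c\psi_n$.*

*(d) If $p/n^{2/3}\to\infty$ and the innovation law has fourth moment at least $3$, then the Bernoulli sample $J_B=\{t:U_t\le q\}$ satisfies*
$$\det M(J_B)\ge e^{cp^2/n}\det M(L).$$

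Applying (b) along subsequences, with a smaller $\gamma$ if needed, shows that for $S\ge S_0$,
$$\mathcal R(L)\overset{P}{\to}0\quad\Longleftrightarrow\quad p=o(n^{4/7}).$$
By (c), neither the whole history nor knowledge of the model lets an online sampler pass this threshold. Part (d) includes Gaussian streams, on which relaxed-LSS is exactly optimal for the population criterion.

### 3.3. Spaced Leverage Score Sampling (Spaced-LSS)

Define
$$\delta=\frac{p^2}{qn},\qquad h_0=\Big\lceil\frac{2\log n}{\log(1/a)}\Big\rceil,\qquad \omega_h=\rho_h^2\,1_{\{0<|h|\le h_0\}},$$
$$\mathcal H_\tau(I)=\sum_{t\in I}(\ell_t-\tau)-\delta\sum_{s,t\in I,\ s<t}\omega_{t-s}.$$
The main step in our proofs, Lemma S.5, shows that differences of $qn\log\det M(I)$ are approximated by differences of $\mathcal H_\tau(I)$, simultaneously over all subsets of a given size. Relaxed-LSS maximizes only the first sum. The second sum penalizes selected points that are close in time.

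**Definition 3.5.** Attach to each $t$ a window $\mathcal W_t\subset\{1,\dots,n\}$ containing $t$. *Spaced-LSS* selects $t$ if it belongs to the maximizer of $\mathcal H_\tau(I)$ over $I_0\cap\mathcal W_t\subset I\subset\mathcal W_t$. The threshold $\tau$ is chosen so that the expected sample size is $qn$.

**Theorem 3.6.** *Let Assumption 2 hold, with $n^{1/2+\gamma}\le p\le n^{1-\gamma}$, and let $J$ be spaced-LSS.*

*(a) Take sliding windows $\mathcal W_t=\{s:|s-t|\le b\}$, where $b=(\lceil2/\gamma\rceil+1)h_0$. If $p\le n^{2/3-\gamma}$, then for some constant $C$,*
$$\mathcal R(J)=O_P\big(p^{3/2}n^{-1}\log^Cn\big)=o_P(1).$$

*(b) Take as windows consecutive disjoint blocks of length $\lceil\log_2p\rceil$. Then $\mathcal R(J)=O_P(\psi_n/\log n)$.*

For instance, let $p\asymp n^{0.65}$ and $S\ge S_0$. Every online sampler covered by Theorem 3.4(c) misses the best determinant by a factor of at least $\exp(cn^{0.275})$. Spaced-LSS attains it up to $1+o(1)$.

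## 4. Algorithm and Practical Implementation

Both versions of spaced-LSS hold $O(\log n)$ observations in a buffer and process a window as follows.

1. Keep the base points and the points with $\ell_t>\tau+2\delta S$.
2. Discard the other points with $\ell_t<\tau$.
3. Maximize $\mathcal H_\tau$ over the remaining points by enumeration.

In Theorem 3.6(a), with probability tending to one, Step 3 involves a bounded number of points in every window. In (b), it involves at most $2p$ subsets per block. Either cost is negligible beside the order $p^2$ operations used to compute one leverage score.

As in the optimality theorem of Xie, Bai and Ma, population quantities are treated as known. Theorem 3.6 concerns the design matrix. For strictly exogenous covariates and serially uncorrelated errors, it is also a statement about the conditional precision of least squares. If $x_t$ contains lagged responses, looking ahead can correlate selection with the errors, and we make no claim about the resulting estimator.

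## 5. Conclusion

Relaxed-LSS is D-optimal against all subsets, without ellipticity, as long as the dimension diverges more slowly than $n^{4/7}$. Under serial dependence this exponent is sharp, because the value of an observation depends on which later observations will be kept. A logarithmic delay raises the attainable exponent to any value below $2/3$. Whether $2/3$ is the limit for delayed samplers remains open, as does the effect of estimating $\Sigma$ and $(\rho_h)$.

## Supplementary Material

The constants $c,C$ depend only on the fixed quantities in the statements. The symbol $\tilde O$ hides a power of $\log n$, and "w.h.p." means with probability tending to one. We put $\nu=qn$.

The proofs adapt several familiar devices: leave-one-out resolvent expansions (Bai and Silverstein, 2010), exchanges of design points (Fedorov, 1989), margin bounds (Audibert and Tsybakov, 2007), and bounds on the gap between competing solutions of a random discrete problem (Beier and Vöcking, 2006).

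### S.1. Proof of Theorem 3.2

For positive definite $A$,
$$\log\det A\le\operatorname{tr}(A-\mathbb I),\qquad \operatorname{tr}(A-\mathbb I)-\log\det A\le\|A-\mathbb I\|_F^2\ \text{ if }\|A-\mathbb I\|\le\tfrac12.\tag{1}$$
Let $w_t=1_{\{t\in L\}}$. Ellipticity gives $E[w_tz_tz_t']=\kappa\mathbb I$ with $\kappa=E[w_t\ell_t]/p\ge q$. Put $W=M(L)/(n\kappa)$. Among its competitors, $L$ maximizes $\operatorname{tr}M(I)$. By (1), $\mathcal R(L)\le\|W-\mathbb I\|_F^2$ whenever $\|W-\mathbb I\|\le1/2$.

The ergodic theorem gives the first claim. For the second, denote the maximal correlations by $\varrho_h$. Summing covariances entry by entry yields
$$E\|W-\mathbb I\|_F^2\le (nq^2)^{-1}\Big(1+2\sum_{h\ge1}\varrho_h\Big)E\ell_t^2=O(p^2/n).\qquad\square$$

### S.2. Quadratic Forms and Proof of Theorem 3.3

Assumption 2 holds from now on. The innovations are Lipschitz images of Gaussian variables, hence sub-Gaussian. Besides the Hoeffding and Bernstein inequalities and standard net arguments, we use four published results.

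* The Hanson–Wright inequality implies that $\xi'A\xi-E[\xi'A\xi]$ has subexponential norm at most $C\|A\|_F$ (Vershynin, 2018, Theorem 6.2.1). The same bound follows for $z_s'Az_t$.
* A linear form with a unit coefficient vector, in independent variables with densities at most $K$, has density at most $CK$ (Rudelson and Vershynin, 2015). Hence, for some $c_0>0$,
$$P(|v'z_t|\le c_0)\le q/8\quad\text{for all unit vectors }v.\tag{2}$$
* A locally Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\|\Phi-E\Phi\|_{L^j}\le C\sqrt j\,\big\|\|\nabla\Phi\|\big\|_{L^j}$ for $j\ge2$ (Pisier, 1986).
* Let $Q$ be a $C^2$ function of finitely many innovations, with finite fourth moment. Its total variation distance to the normal law with the same mean and variance is at most $C(\kappa_0+\kappa_1\kappa_2)/\operatorname{var}Q$. Here $\kappa_0^2=E\sum_i|\partial_iQ|^4$, $\kappa_1^4=E\|\nabla Q\|^4$ and $\kappa_2^4=E\|\nabla^2Q\|^4$ (Chatterjee, 2009, Theorem 2.2).

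**Lemma S.1.** *Let $Q=\xi'A\xi+\beta'\xi$, where $A$ is symmetric and $\xi$ is a vector of innovations. Then $\operatorname{var}Q\asymp\|A\|_F^2+\|\beta\|^2$, and*
$$d_{TV}\big(Q,N(EQ,\operatorname{var}Q)\big)\le C(\|A\|+\|\beta\|_\infty)/\sqrt{\operatorname{var}Q}.$$

*Proof.* The terms $A_{ii}\xi_i^2+\beta_i\xi_i$ and $2A_{ij}\xi_i\xi_j$, $i<j$, are uncorrelated, and $(\xi_i,\xi_i^2)$ has nonsingular covariance. This gives the variance. Denote the rows of $A$ by $A_i$. Then
$$\kappa_0^2\le C\sum_i(\|A_i\|^4+\beta_i^4)\le C(\|A\|+\|\beta\|_\infty)^2\operatorname{var}Q.$$
Also $\kappa_1^2\le C\operatorname{var}Q$ and $\kappa_2=2\|A\|$. Chatterjee's bound applies, and infinite series follow by passing to the limit. $\square$

The score $\ell_t$ is the quadratic form of a projection of rank $p$. Thus $\sigma^2:=\operatorname{var}\ell_t\asymp p$, and $g_t=(\ell_t-p)/\sigma$ is within $C/\sqrt p$ of $N(0,1)$ in total variation. In particular, $(r-p)/\sigma$ tends to a finite limit $\zeta$, and
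$$\sup_\tau P(|\ell_t-\tau|\le u)\le C(u+1)/\sqrt p.\tag{3}$$

**Lemma S.2.** *Let $w_t\in[0,1]$ be random, with $\sum_{t\le n}Ew_t=\nu+O(1)$, where $n\ge p$ is large. Define $G$ by $G^{-1}=\nu^{-1}\sum_tE[w_tz_tz_t']$. Then $G$ has eigenvalues in $[c,C]$, and $\|G-\mathbb I\|_F\le C$.*

*Proof.* For unit $v$, (2) gives $c_0^2/2\le v'G^{-1}v\le1/q$. For every $A$, Hanson–Wright gives $|\operatorname{cov}(w_t,z_t'Az_t)|\le C\|A\|_F$. Hence $|\operatorname{tr}\{A(G^{-1}-\mathbb I)\}|\le C\|A\|_F$, so $\|G^{-1}-\mathbb I\|_F\le C$. Multiply by $G$. $\square$

*Proof of Theorem 3.3.* Take $w_t=1_{\{t\in L\}}$ in Lemma S.2, and let $\eta_t=z_t'(G-\mathbb I)z_t-\operatorname{tr}(G-\mathbb I)$. This variable has bounded subexponential norm. Taking $u=C\log p$ in (3), we obtain
$$E(|\eta_t|-|\ell_t-r|)_+\le uP(|\ell_t-r|\le u)+E(|\eta_t|-u)_+\le Cp^{-1/2}\log^2p.\tag{4}$$
The difference $s(x_t)-s^*(x_t)$ has mean zero and modulus at most one, and its product with $\ell_t-r$ is nonpositive. By concavity,
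$$\log\frac{\det\Gamma(s)}{\det\Gamma(s^*)}\le q^{-1}E[(s-s^*)z_t'Gz_t]=q^{-1}E[(s-s^*)(\ell_t-r+\eta_t)].$$
The last expectation is bounded by (4). Finally,
$$\log\det G^{-1}=\operatorname{tr}(G^{-1}-\mathbb I)+O(1)=q^{-1}\sigma\operatorname{cov}(w_t,g_t)+O(1).$$
The covariance tends to $(1-q_0)\varphi(\zeta)>0$, where $\varphi$ is the standard normal density. $\square$

### S.3. Reduction to Finite Memory

From now on $p\le n^{1-\gamma}$. The columns of $\Psi_0$ have norm at most one, so Assumption 2 implies that
$$\text{at least }cp\text{ columns of }\Psi_0\text{ have norm at least }c.\tag{5}$$
Consider a nontrivial sum $\sum_t\epsilon_t\ell_t$ with $\epsilon_t\in\{0,\pm1\}$. By (5), it is a quadratic polynomial in one innovation coordinate at the last time involved, with leading coefficient bounded away from zero. It therefore lies in a given interval of length $u$ with probability at most $C\sqrt u$.

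In particular, ties in Definition 3.5 have probability zero. The expected sample size is continuous in $\tau$, with limits $n$ and $q_0n$, so the required threshold exists.

Let $m=\lceil\log^2n\rceil$. Truncate the series for $z_t$ to $j<m$, and standardize the result to have covariance $\mathbb I$. The new process satisfies Assumption 2 with a larger $C_0$. W.h.p. it differs from the old one by at most $e^{-c\log^2n}$ for all $t\le n$.

Keep $r,\tau,\omega_h$ and $S$ unchanged. Relaxed-LSS and spaced-LSS are determined by $I_0$ and polynomially many comparisons of the sums above with constants. Hence the selected sets are unchanged, except with probability $O(n^{-2})$, and their expected sizes are $\nu+o(1)$. A given online sampler remains adapted to $(\mathcal F_t)$.

By Lemma S.3(iii) below, w.h.p. all the values $\log\det M(I)$ with $|I|\ge\nu/2$ change by $O(n^{-2})$. We may therefore work with the truncated process, whose autocorrelations satisfy $\sum_{h\ne0}|\rho_h^2-\omega_h|=O(n^{-2})$.

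Call a variable indexed by $t$ *local* if it is a function of $(\xi_s,U_s)_{|s-t|\le2m}$. Local variables are independent within each residue class modulo $4m+1$. A sum of $n$ bounded local variables is thus w.h.p. within $\tilde O(\sqrt n)$ of its mean. The selection indicators of relaxed-LSS and spaced-LSS are local.

**Lemma S.3.**

*(i) The matrix $Z$ formed by any $k$ fixed vectors $z_t$ satisfies $\big\|\|Z\|\big\|_{L^j}\le C(\sqrt p+\sqrt k+\sqrt j)$.*

*(ii) For local $c_t\in[-1,1]$, we have $\|\sum_t(c_tz_tz_t'-E[c_tz_tz_t'])\|=\tilde O(\sqrt{np})$, both in expectation and w.h.p.*

*(iii) W.h.p., all $M(I)$ with $|I|\ge\nu/2$ have eigenvalues in $[cn,Cn]$.*

*Proof.* By Young's inequality, the linear map from the innovations to $Z$, with the Frobenius norm, has norm at most $\sum_j\|\Psi_j\|\le C$. Bilinear forms of $Z$ in unit vectors are therefore uniformly sub-Gaussian, and nets of the two spheres give (i).

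For (ii), apply Bernstein's inequality on each residue class, with a net of size $9^p$.

For (iii), fix a unit vector $v$. By (2) and Hoeffding's inequality on the residue classes, at most $\nu/4$ indices satisfy $|v'z_t|\le c_0$, except with probability $Cme^{-cn/m}$. Then $v'M(I)v\ge c_0^2\nu/4$ for all the sets in question. By (i), w.h.p. every $M(I)$ has norm at most $Cn$. It is therefore enough to check the lower bound on a net of small constant mesh. Such a net has $e^{Cp}$ points, and $p=o(n/m)$. $\square$

The next lemma gives a normal approximation on small boxes.

**Lemma S.4.** *Let $p\ge\sqrt n$, fix $H$, and put $g=(g_{t+1},\dots,g_{t+H})$. There is a local event $\mathcal G_t\in\mathcal F_t$, of probability $1-O(n^{-10})$, on which the following hold conditionally on $\mathcal F_t$.*

*(i) The covariance of $g$ has eigenvalues in $[c,C]$. Its characteristic function is uniformly within $C\log n/\sqrt p$ of that of the normal law with the same mean and covariance.*

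*(ii) If a box $D$ and the mean of $g$ lie in $[-K,K]^H$, then $P(g\in D)\ge c_K\operatorname{vol}(D)-C\log n/\sqrt p$.*

*(iii) $\sup_\tau P(|\ell_{t+1}-\tau|\le u)\le C(u+\log n)/\sqrt p$.*

*These statements also hold unconditionally.*

*Proof.* For unit $\theta$, write $\sum_h\theta_h\ell_{t+h}$ as $\xi'A\xi+\beta'\xi$ plus an $\mathcal F_t$-measurable term, where $\xi$ collects $\xi_{t+1},\dots,\xi_{t+H}$. We have $\|A\|\le C$ and $\|A\|_F\le C\sqrt p$. The vector $\beta$ is linear in $\theta$, and is a bounded linear image of the past innovations. So on an event $\mathcal G_t$ of the stated probability, $\|\beta\|_\infty\le C\log n$ and $\|\beta\|\le C\sqrt p$ for all unit $\theta$.

The $j$th diagonal block of $A$ has trace $\sum_{h\ge j}\theta_h\|\Psi_{h-j}\|_F^2$. After division by $p$, this is a triangular system in $\theta$ with entries at most one and diagonal at least $1/C_0$. Some block therefore has trace at least $cp$ in modulus, which gives $\|A\|_F\ge c\sqrt p$. Lemma S.1 now gives (i) and (iii). The bound in (i) holds at all frequencies because total variation distance is scale invariant.

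For (ii), let $D$ have center $(v_h)$ and half-widths $(l_h)$. The function
$$\chi(y)=\prod_h(1-|y_h-v_h|/l_h)_+\le1_D(y)$$
is a translate of a characteristic function. By (i), $E\chi(g)$ is within $C\log n/\sqrt p$ of its Gaussian counterpart, which is at least $c_K\operatorname{vol}(D)$.

Unconditionally, the same proof applies with $\beta=0$, since the variance is at least the mean conditional variance. $\square$

### S.4. A Uniform Expansion of the Log-Determinant

Put $F(I)=\nu\log\det M(I)$ and, for a sufficiently large constant $C_1$,
$$\varepsilon=\big(1+pn^{-1/2}+p^{5/2}n^{-3/2}\big)\log^{C_1}n.$$
When $n^{1/2+\gamma}\le p\le n^{1-\gamma}$, we have $\varepsilon\le n^{-c}\delta$ for large $n$.

**Lemma S.5.** *Let $J$ have local selection indicators and $E|J|=\nu+O(1)$. W.h.p. there is a number $\mu=O(p)$ such that, for every $I$ with $d=|I|-|J|\in[-p,p]$,*
$$\big|F(I)-F(J)-\mathcal H_\mu(I)+\mathcal H_\mu(J)\big|\le\varepsilon|I\triangle J|+Cpd^2/n.$$

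*Proof.* Let $w$ be the indicator vector of $J$ and take $G$ from Lemma S.2. Put $u_t=G^{1/2}z_t$ and $W=\nu^{-1}\sum_tw_tu_tu_t'$. Lemmas S.2 and S.3 and Hanson–Wright give, w.h.p. and uniformly in $s,t$,
$$\begin{gathered}\|W-\mathbb I\|=\tilde O(\sqrt{p/n}),\qquad u_s'u_t=p\rho_{s-t}+\tilde O(\sqrt p),\\ \|u_t\|^2=\ell_t+\operatorname{tr}G-p+\tilde O(1).\end{gathered}\tag{6}$$
Let $T$ be the $n\times n$ matrix with unit diagonal and off-diagonal entries $\omega_{s-t}$. Write
$$\epsilon=1_I-w,\qquad k=|I\triangle J|,\qquad X=\sum_t\epsilon_tu_tu_t',\qquad Y=\nu^{-1}W^{-1/2}XW^{-1/2}.$$
By Lemma S.3(iii), the eigenvalues of $\mathbb I+Y$ are at least $c$. With $\|\cdot\|_\alpha$ denoting the Schatten norm,
$$F(I)-F(J)=\sum_t\epsilon_tu_t'W^{-1}u_t-\frac\nu2\|Y\|_F^2+O(\nu^{-2}\|X\|_3^3).\tag{7}$$

*The linear term.* Let $D_t=\nu^{-1}\sum_{|s-t|\le4m}w_su_su_s'$ and $W_t=W-D_t$. Then $W_t$ is independent of $u_t$, and $\operatorname{tr}D_t=\tilde O(p/n)$. In operator norm,
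$$W^{-1}-W_t^{-1}=-W^{-1}D_tW_t^{-1}=-D_t+\tilde O\{(p/n)^{3/2}\}.$$
Since $\|W_t^{-1}-\mathbb I\|_F=\tilde O(p/\sqrt n)$, Hanson–Wright conditional on $W_t$ gives
$$u_t'(W_t^{-1}-\mathbb I)u_t=\operatorname{tr}\{G(W_t^{-1}-\mathbb I)\}+\tilde O(p/\sqrt n).$$
Replacing $W_t$ by $W$ in the trace costs $\tilde O(p/n)$. By (6), $u_t'D_tu_t=\delta(Tw)_t+\tilde O(p^{3/2}/n)$. Thus, w.h.p. for all $t$,
$$u_t'W^{-1}u_t=\ell_t+\operatorname{tr}(GW^{-1})-p-\delta(Tw)_t+\tilde O\big(1+pn^{-1/2}+p^{5/2}n^{-3/2}\big).\tag{8}$$

*Moments for a fixed sign vector.* Let $\epsilon\in\{0,\pm1\}^n$ be deterministic, with $k$ nonzero entries and sum $d\in[-p,p]$. If $|s-t|\ge m$, then $E(u_s'u_t)^2=\operatorname{tr}G^2=O(p)$. Otherwise $E(u_s'u_t)^2=p^2\rho_{s-t}^2+O(p^{3/2})$. Hence
$$E\|X\|_F^2=p^2\epsilon'T\epsilon+O(pd^2)+\tilde O(kp^{3/2})=\tilde O(kp^2),\tag{9}$$
where we used $d^2\le kp$. Lemma S.3(ii) and $\|EX\|\le Cp$ give $E\|X\|=\tilde O(\sqrt{np})$. By $\|X\|_3^3\le\|X\|\|X\|_F^2$ and Hölder's inequality,
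$$(E\|X\|_3)^3=\tilde O(kp^2\sqrt{np}).\tag{10}$$

*Uniformity over sign vectors.* For $\alpha=2,3$, view $\|X\|_\alpha$ as a function of the Gaussian variables generating the innovations. Its gradient has norm at most $C\|Z\|$, where $Z$ consists of the $k$ vectors $z_t$ with $\epsilon_t\neq0$. Pisier's inequality and Lemma S.3(i) give
$$\big\|\,\|X\|_\alpha-E\|X\|_\alpha\big\|_{L^j}\le C\sqrt j(\sqrt p+\sqrt k+\sqrt j).$$
There are at most $(2n)^k$ sign vectors with $k$ nonzero entries. Take $j=Ck\log n$ and apply Markov's inequality and a union bound. W.h.p., simultaneously for all sign vectors,
$$\|X\|_\alpha=E\|X\|_\alpha+\tilde O(\sqrt{kp}+k).$$
The case $j=2$ allows $E\|X\|_F$ to be replaced here by $(E\|X\|_F^2)^{1/2}$. Combining this with (9) and (10),
$$\|X\|_F^2=p^2\epsilon'T\epsilon+O(pd^2)+\tilde O(kp^{3/2}+pk^{3/2}+k^2),$$
$$\|X\|_3^3=\tilde O\{kp^2\sqrt{np}+(kp)^{3/2}+k^3\}.$$

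*Conclusion.* By (6), $\nu^2\|Y\|_F^2=\{1+\tilde O(\sqrt{p/n})\}\|X\|_F^2$. Insert these estimates and (8) into (7), and use $k\le n$. Up to the error stated in the lemma, $F(I)-F(J)$ equals
$$\sum_t\epsilon_t\{\ell_t+\operatorname{tr}(GW^{-1})-p\}-\frac\delta2\big\{(w+\epsilon)'T(w+\epsilon)-w'Tw\big\}.$$
This is $\mathcal H_\mu(I)-\mathcal H_\mu(J)$ for $\mu=p-\operatorname{tr}(GW^{-1})+\delta/2$. $\square$

For sets of equal size, differences of $\mathcal H_\tau$ do not depend on $\tau$. Let $J$ be relaxed-LSS, with $\tau=r$, or spaced-LSS. Dropping the size constraint, we obtain w.h.p.
$$\nu\mathcal R(J)\le\max_{I\supset I_0}\big\{\mathcal H_\tau(I)-\mathcal H_\tau(J)+\varepsilon|I\triangle J|\big\}.\tag{11}$$
Adding or deleting one index changes the penalty in $\mathcal H_\tau$ by at most $2\delta S$. Define the undecided set
$$V=\{t\notin I_0:|\ell_t-\tau|\le2\delta S+\varepsilon\}.$$
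Outside $V$, both $J$ and every maximizer in (11) agree with $I_0\cup\{t:\ell_t>\tau\}$.

### S.5. Proof of Theorem 3.4

**Upper bounds.** Suppose first that $p\le n^{1/3}$. Use $u_t$ and $W$ from Lemma S.5 with $J=L$, and $\eta_t$ from (4). For a competitor $I$,
$$\sum_{t\in I}\|u_t\|^2-\sum_{t\in L}\|u_t\|^2\le\sum_t(|\eta_t|-|\ell_t-r|)_+.$$
By (1), (4) and (6), $\mathcal R(L)\le O_P(p^{-1/2}\log^2p)+\tilde O(p^2/n)=o_P(1)$.

Now let $p>n^{1/3}$. Since $L$ maximizes the first sum in $\mathcal H_r$, (11) gives $\nu\mathcal R(L)\le(2\delta S+\varepsilon)|V|$. By (3),
$$\mathcal R(L)=O_P\{(\delta+\varepsilon)^2/\sqrt p\}.$$
If $p=o(n^{4/7})$, both $\delta^2/\sqrt p\asymp p^{7/2}/n^2$ and $\varepsilon^2/\sqrt p=\tilde O(p^{-1/2}+p^{3/2}/n)$ tend to zero. This proves (a).

For the rest of the proof assume the additional hypotheses, and put $\lambda=\delta/\sigma\asymp p^{3/2}/n$. Then
$$\psi_n\asymp\delta\min(1,\lambda),\qquad \log n/\sqrt p=o(\lambda),\qquad \tilde O(\sqrt n)=o(p),\qquad p=o(\lambda n).$$
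By (3) and locality, $|V|\le Cn\min(1,\lambda)$ w.h.p. This proves the upper bound in (b).

**An exchange inequality.** Fix $H$ so that, for large $n$,
$$\sum_{h=1}^H\omega_h\ge0.9S,\qquad \sum_{h>H}\omega_h\le0.1S.$$
For a sampler $J$, define adjusted scores $f_t=\ell_t-\delta\sum_{s\in J}\omega_{s-t}$. With $\epsilon=1_I-1_J$,
$$\mathcal H_0(I)-\mathcal H_0(J)=\sum_t\epsilon_tf_t-\delta\sum_{s<t}\epsilon_s\epsilon_t\omega_{t-s}.$$
Suppose there are $k$ indices outside $J$ and $k$ indices in $J\setminus I_0$, such that every adjusted score in the first group exceeds every one in the second by at least $\delta S/4$. Thin each group to $k_1=\lceil k/(H+1)\rceil$ indices with gaps greater than $H$, and exchange the two groups. Pairs of opposite signs only help, and pairs of equal signs cost at most $0.2k_1\delta S$. We obtain a competitor $I$ with
$$|I\triangle J|=2k_1,\qquad \mathcal H_0(I)-\mathcal H_0(J)\ge k_1\delta S/20.\tag{12}$$

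**Proof of (c).** Here $\lambda=O(1)$. Given $\tau$, call $t$ an *omission error* if $t\notin J$ and $f_t>\tau+\delta S/4$. Call it an *inclusion error* if $t\in J\setminus I_0$ and $f_t<\tau-\delta S/4$.

*Step 1: for each deterministic $\tau$ with $|\tau-r|\le4\delta S$, there are w.h.p. at least $c\lambda n$ errors.*

Divide time into disjoint windows $\{t,\dots,t+H\}$. Let $E_t$ be the event
$$\ell_t-\tau-\delta\sum_{s\in J,\ s<t}\omega_{t-s}\in[0.4\delta S,\ 0.6\delta S].$$
Call the future *high* if $\ell_{t+h}>\tau+3\delta S$ for $1\le h\le H$, and *low* if $\ell_{t+h}<\tau-\delta S$ for these $h$. Suppose the window misses $I_0$ and $E_t$ occurs. It then contains an error in each of the following cases.

* *The future is high and $t\in J$.* Any unselected $t+h$ is an omission error. If all are selected, then $f_t\le\tau-0.3\delta S$, so $t$ is an inclusion error.
* *The future is low and $t\notin J$.* Any selected $t+h$ is an inclusion error. If none is selected, then $f_t\ge\tau+0.3\delta S$, so $t$ is an omission error.

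Let $\mathcal G_t$ be the event of Lemma S.4 for both lengths $H$ and $H+1$. Call a window *regular* if it misses $I_0$, the event $\mathcal G_{t-1}$ holds, $P(\mathcal G_t^c\mid\mathcal F_{t-1})\le n^{-2}$, and
$$|E(g_{t+h}\mid\mathcal F_{t-1})|\le K,\qquad 0\le h\le H.$$
For a large constant $K$, this local event has probability bounded away from zero. So w.h.p. there are at least $cn$ regular windows.

Because $J$ is online, $E_t$ confines $g_t$ to an $\mathcal F_{t-1}$-measurable interval of length $0.2S\lambda$ in a bounded range. On a regular window, Lemma S.4 gives
$$P\Big(E_t,\ \max_{1\le h\le H}|g_{t+h}|\le1\ \Big|\ \mathcal F_{t-1}\Big)\ge c\lambda,\qquad P(E_t\mid\mathcal F_{t-1})\le C\lambda.$$
Let $A_t$ be the event that $\mathcal G_t$ holds and $|E(g_{t+h}\mid\mathcal F_t)|\le K_1$ for $1\le h\le H$. On $\mathcal G_t\setminus A_t$, Chebyshev's inequality gives
$$P\Big(\max_{1\le h\le H}|g_{t+h}|\le1\ \Big|\ \mathcal F_t\Big)\le C(K_1-1)^{-2}.$$
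For a large constant $K_1$, it follows that $P(E_t\cap A_t\mid\mathcal F_{t-1})\ge c\lambda/2$.

On $A_t$, Lemma S.4(ii) shows that a high future and a low future each have probability at least $c$ given $\mathcal F_t$. The decision at $t$ is $\mathcal F_t$-measurable. Therefore, on a regular window, $E_t$ and one of the two cases occur together with probability at least $c\lambda$ given $\mathcal F_{t-1}$.

This event is $\mathcal F_{t+H}$-measurable. Its centered indicators over successive windows are martingale differences of total variance at most $n$. Since $\sqrt n=o(\lambda n)$, Step 1 follows.

*Step 2: balancing the two kinds of errors.* The normal approximation to $g_t$ and locality give, w.h.p.,
$$\begin{gathered}|I_0\cup\{t:\ell_t>r-\delta S\}|\ge\nu+c\lambda n,\qquad |I_0\cup\{t:\ell_t>r+\delta S\}|\le\nu-c\lambda n,\\ |\{t:|\ell_t-r|\le4\delta S\}|\le C_2\lambda n.\end{gathered}\tag{13}$$
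Apply Step 1 at $\tau_j=r+j\delta S/4$ for $-16\le j\le16$. Recall that $|J|=\nu+o_P(\lambda n)$ and $\ell_t-2\delta S\le f_t\le\ell_t$. By (13) and Step 1, there is $k\asymp\lambda n$ with three properties. There are at least $k$ omission errors at $\tau_{-16}$. There are at least $k$ inclusion errors at $\tau_{16}$. At every $\tau_j$, there are at least $k$ errors of one kind.

Take the largest $j$ with at least $k$ omission errors. These satisfy $f_t>\tau_j+\delta S/4$. There are at least $k$ inclusion errors at $\tau_{\min(j+1,16)}$, and they satisfy $f_t<\tau_j$. By (12), some competitor $I$ has
$$|I\triangle J|=O(\lambda n),\qquad \mathcal H_0(I)-\mathcal H_0(J)\ge c\lambda n\delta.\tag{14}$$

*Step 3: returning to determinants.* Apply Lemma S.5 twice, both times around $L$. W.h.p., every $I$ with $|I|=|J|$ satisfies
$$F(I)-F(J)\ge\mathcal H_0(I)-\mathcal H_0(J)-\varepsilon(|I\triangle L|+|J\triangle L|)-Cp^3/n.\tag{15}$$
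Here $\varepsilon=o(\delta)$ and $p^3/n=o(\lambda n\delta)$.

Let $L^*$ consist of $I_0$ and the highest remaining scores, with $|L^*|=|J|$. Then $|L^*\triangle L|\le p$. By (13), its cutoff $r^*$ is within $\delta S$ of $r$, and
$$\mathcal H_0(L^*)-\mathcal H_0(J)\ge\sum_{t\in L^*\triangle J}(|\ell_t-r^*|-2\delta S)\ge\delta S\big(|L^*\triangle J|-3C_2\lambda n\big).$$
If $|L^*\triangle J|\ge6C_2\lambda n$, use $I=L^*$ in (15). Otherwise $|J\triangle L|=O(\lambda n)$, and we use the set in (14). In both cases $\nu\mathcal R(J)\ge c\lambda n\delta$, which proves (c).

**Lower bound in (b).** If $\lambda S\le4$, apply (c) to $L$. Suppose that $\lambda S>4$, and consider disjoint windows of length $2H+1$ that miss $I_0$. By Lemma S.4 and locality, w.h.p. at least $cn$ of them have all scores in $(r,r+\sigma)$, and at least $cn$ have all scores in $(r-\sigma,r)$.

The centers of the first kind are selected and have $f_t\le r+\sigma-1.8\delta S$. Those of the second kind are unselected and have $f_t\ge r-\sigma-0.2\delta S$. The gap exceeds $\delta S$. By (12) and Lemma S.5, $\mathcal R(L)\ge c\delta$.

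**Proof of (d).** Let $w_t=1_{\{t\in L\}}$. W.h.p. $|J_B|-|L|=\tilde O(\sqrt n)$. Also $\sum_t|\ell_t-p|=O_P(n\sqrt p)=o_P(n\delta)$. Lemma S.5 and locality therefore give
$$F(J_B)-F(L)=n\delta\Big\{\sum_{h\ge1}\omega_h\operatorname{cov}(w_1,w_{1+h})+o_P(1)\Big\}.\tag{16}$$
Write $\ell_0=\xi'A\xi$ and $\ell_h=\xi'\tilde A\xi$ with positive semidefinite $A,\tilde A$. Let $\mu_4\ge3$ be the fourth moment of the innovations. Then
$$\operatorname{cov}(\ell_0,\ell_h)=2\|E[z_0z_h']\|_F^2+(\mu_4-3)\sum_iA_{ii}\tilde A_{ii}\ge2p\rho_h^2.$$
For standard normal variables with correlation $\kappa\ge0$, the Hermite expansion shows that the indicators of exceeding $\zeta$ have covariance at least $\kappa\varphi(\zeta)^2$. By Lemma S.4(i), $\operatorname{cov}(w_1,w_{1+h})\ge c\rho_h^2-o(1)$ for each fixed $h$.

Since $\omega_h$ decays geometrically, the sum in (16) is at least
$$c\sum_{h=1}^H\omega_h^2-o(1)\ge c(0.9S_0)^2/H-o(1).$$
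This proves (d). $\square$

### S.6. Proof of Theorem 3.6

**Proof of (b).** Let $c_t$ be the sum of $\omega_{s-t}$ over $s$ outside the block of $t$. Since $\sum_{h\ge1}h\omega_h\le C$, we have $\sum_tc_t\le Cn/\log n$. The sampler maximizes the part of $\mathcal H_\tau$ that lies within blocks. Hence (11) gives
$$\nu\mathcal R(J)\le\sum_{t\in V}(\delta c_t+\varepsilon).$$
By (3), the right side has expectation at most
$$C\min(1,\delta/\sqrt p)\,(n\delta/\log n+n\varepsilon)=O(n\psi_n/\log n).$$

**Proof of (a).** Put $j_0=\lceil2/\gamma\rceil$ and $\Delta=\delta\log^2n$. For large $n$, $2\delta S+\varepsilon\le\Delta\le n^{-\gamma}\sqrt p$.

*Step 1: the undecided points form small clusters.* By successive conditioning and Lemma S.4(iii), any $j_0$ given indices all satisfy $|\ell_t-\tau|\le3\Delta$ with probability $O(n^{-2})$. A union bound shows that, w.h.p.,
$$\text{every interval of }2b+1\text{ indices has fewer than }j_0\text{ with }|\ell_t-\tau|\le3\Delta.\tag{17}$$
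Join two points of $V$ if they are at distance at most $h_0$, and call the connected components clusters. Under (17), every cluster has fewer than $j_0$ points. The window of each of its points contains the cluster and its $h_0$-neighborhood.

Fix the decisions outside $V$. Then $\mathcal H_\tau$ is a constant plus a sum of functions of single clusters. The function belonging to the cluster of $t$ is the same in the window problem at $t$ as in the global problem. So $J$ maximizes each of these functions.

A cluster thus contributes at most $j_0\varepsilon$ to (11). It contributes nothing unless two distinct selection patterns on it have values within $j_0\varepsilon$ of each other. For any such pair, call the last index at which they differ *fragile*. Then, w.h.p.,
$$\nu\mathcal R(J)\le j_0\varepsilon\cdot\#\{\text{fragile indices}\}.\tag{18}$$

*Step 2: fragile indices are rare.* Fix $t$. Since $\delta^2=o(p)$, (5) provides a set $\mathcal K$ of $\lceil\delta^2\rceil$ coordinates of $\xi_t$ whose columns in $\Psi_0$ have norm at least $c$. Let $\mathcal A$ be generated by all the other innovations and all the $U_s$, and put $\bar\ell_s=E(\ell_s\mid\mathcal A)$.

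The difference $\ell_s-\bar\ell_s$ is a centered quadratic form whose matrix has Frobenius norm at most $2\sqrt{|\mathcal K|}$. By Hanson–Wright, w.h.p. $|\ell_s-\bar\ell_s|\le\Delta$ for all $s$ and all choices of $t$. Let $\mathcal E$ be the intersection of this event with (17).

The set $\bar V=\{s:|\bar\ell_s-\tau|\le2\Delta\}$ is $\mathcal A$-measurable. On $\mathcal E$, it contains $V$ and has fewer than $j_0$ points in $\mathcal W_t$. Moreover, the decisions outside $\bar V$ agree with the $\mathcal A$-measurable set $I_0\cup\{s:\bar\ell_s>\tau\}$.

Suppose that $t$ is fragile and $\mathcal E$ occurs. The difference between the two values is $\pm\ell_t$ plus a quantity determined by the two patterns on $\mathcal W_t$ and the scores $\ell_s$ with $s<t$. Those scores are $\mathcal A$-measurable. Consequently $t\in\bar V$, and $\ell_t$ lies within $j_0\varepsilon$ of one of at most $4^{j_0}$ numbers that are $\mathcal A$-measurable.

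Given $\mathcal A$, the score $\ell_t$ is a constant plus $\xi_{\mathcal K}'A\xi_{\mathcal K}+\beta'\xi_{\mathcal K}$. Here $\|A\|\le1$ and $\|A\|_F\ge c\delta$, and $\|\beta\|_\infty\le\log n$ except with probability $O(n^{-10})$. By Lemma S.1, the conditional probability of falling in the intervals just described is $\tilde O(\varepsilon/\delta)$. By (3), $P(t\in\bar V)\le C\Delta/\sqrt p$. Therefore
$$P(t\text{ is fragile},\ \mathcal E)=\tilde O(\varepsilon/\sqrt p).$$

By (18) and Markov's inequality, $\mathcal R(J)=O_P(\varepsilon^2p^{-1/2}\log^Cn)$. In the present range $\varepsilon=\tilde O(p/\sqrt n)$, which gives the stated bound. $\square$

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

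Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 855–881.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Fedorov, V. V. (1989). Optimal design with bounded density: optimization algorithms of the exchange type. *J. Statist. Plann. Inference* 22, 1–13.

Glemser, T. and Schwabe, R. (2023). D-optimal subsampling design for multiple linear regression on massive data. arXiv:2307.02236.

Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer.

Pronzato, L. (2006). On the sequential construction of optimum bounded designs. *J. Statist. Plann. Inference* 136, 2783–2804.

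Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *J. Statist. Plann. Inference* 212, 169–193.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wynn, H. P. (1982). Optimum submeasures with applications to finite population sampling. In *Statistical Decision Theory and Related Topics III*, vol. 2, 485–495. Academic Press.

Xie, R., Bai, S. and Ma, P. (2023). Optimal sampling designs for multi-dimensional streaming time series with application to power grid sensor data. arXiv:2303.08242.

Xie, R., Sriram, T. N., Wu, W. B. and Ma, P. (2025). Online sequential leveraging sampling method for streaming autoregressive time series with application to seismic data. arXiv:2509.20698.

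Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
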